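# A Path-Following Algorithm for Linear and Quadratic Problems with Bit Complexity Nearly Linear in the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic infeasible path-following algorithm for the monotone linear complementarity problem (LCP) of order $n$. Suppose that the problem has a feasible point of norm at most $R\ge1$, and that the data and the positive starting point consist of $\beta$-bit numbers. Then the gap and the residual fall below $\epsilon$ after $\tilde O(n^\omega(\beta+\log R+\log(1/\epsilon)))$ *bit* operations, where $\omega>2$ is any admissible exponent for matrix multiplication. Earlier bit bounds with this power of $n$ are quadratic in the precision, even for linear programming. Convergence is quadratic from the first iteration, without strict complementarity, and each iteration obeys the same bit bound as one matrix inversion at its working precision. For integer data, an exact solution or a certificate of infeasibility is found in $\tilde O(n^\omega L)$ bit operations, where $L\ge n$ bounds the bit length of the subdeterminants. The complexity bounds extend to the mixed LCP and to linear and convex quadratic programming.

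## 1 Introduction

Let $M$ be a positive semidefinite (p.s.d.) $n\times n$ matrix, not necessarily symmetric, and let $q\in\mathbb R^n$. The monotone LCP asks for vectors $x,y\in\mathbb R^n$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

The mixed problem (MLCP) also has free variables $z\in\mathbb R^m$. Its matrix is p.s.d. of order $n+m$, and its conditions are

$$\begin{bmatrix}y\\0\end{bmatrix}=M\begin{bmatrix}x\\z\end{bmatrix}+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{2}$$

The optimality conditions of linear programming (LP) and convex quadratic programming (QP) have this form.

Wright [19] gave an algorithm for feasible instances of (1) and (2) that converges from any positive starting point. If that point is suitably large, the gap $\mu=x^Ty/n$ falls below $\epsilon$ in $O(n^2\log(1/\epsilon))$ iterations, each with one matrix factorization. If a strictly complementary solution exists, convergence is eventually subquadratic.

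Both conclusions have been improved. The factor $\sqrt n$ in the iteration bound of feasible methods [10] is attained without a feasible start by Ye's homogeneous model [20]. Superlinear convergence without strict complementarity was obtained by Mizuno [12] and, with arbitrarily high order, by Potra and Stoer [14], among others. For LP, Cohen, Lee, and Song [3] reduced the arithmetic per digit of accuracy to the matrix multiplication time then known. Recently Jiang, Kyng, and Zöcklein [8] reached $n^{\omega+o(1)}$ expected operations per digit, whatever the value of $\omega$.

These results count iterations or operations on real numbers. In a count of bit operations the precision enters twice. To gain $d$ digits, one takes a number of steps proportional to $d$, and the steps use numbers whose length is also proportional to $d$. Local superlinear convergence does not remove this product, since its onset depends on the problem. The best finite-precision analysis for dense LP that we know, by Ghadiri, Peng, and Vempala [6], is accordingly quadratic in $\log(1/\epsilon)$. For exact solutions, $\tilde O(n^\omega L)$ operations on $L$-bit numbers cost $\tilde O(n^\omega L^2)$ bit operations.

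We remove one of the two factors. Suppose that (1) has a feasible point with $\|x\|_\infty\le R$, where $R\ge1$, and that the data and starting point are $\beta$-bit numbers. Our algorithm reduces the gap and the residual to $\epsilon$ in

$$\tilde O\big(n^\omega(\beta+\log R+\log(1/\epsilon))\big)$$

bit operations. It does not need to know $R$, and the bound contains no condition number. Its iterates satisfy $\mu_{k+1}\le\mu_k^2/\mu_0$ for every $k$ and converge R-quadratically to a solution. Neither strict feasibility nor strict complementarity is assumed.

For integer data we also drop the feasibility assumption. If $L\ge n$ and all minors of $[M\ \ q]$ are at most $2^L$ in magnitude, we obtain an exact solution or an infeasibility certificate in $\tilde O(n^\omega L)$ bit operations. For $\beta$-bit integers this is $\tilde O(n^{\omega+1}\beta)$, where the count above gives $\tilde O(n^{\omega+2}\beta^2)$. To our knowledge these bounds are new even for LP.

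The improvement concerns total bit cost for dense problems. We do not reduce the number of linear systems or of real arithmetic operations. One of our iterations solves many linear systems, most of them in low precision. The quadratic rate is meaningful because their combined bit cost is, up to logarithmic factors, the standard bound for one inversion in full precision.

The main observation is that, once the problem is rescaled at a point of the path, the next $K$ digits of progress depend on only $O(K\log n)$ digits of the rescaled data. This allows a recursion of the kind introduced for greatest common divisors by Lehmer [11], Knuth [9], and Schönhage [15], and used for lattice reduction in [13]. Iterative refinement for LP [7] also uses low-precision subproblems, but it keeps the matrix fixed and assumes an oracle that solves them.

At the bottom of the recursion we use the approach of Jiang, Kyng, and Zöcklein [8]. They write recentering as a fixed-point equation with a matrix of norm at most one and solve it by randomized coordinate mirror descent. Section 4 gives a deterministic variant with a different mirror map, for which we can bound the rounding errors directly.

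Section 2 states the algorithm. Sections 3 and 4 contain the technical results, and Section 5 proves the convergence and complexity theorems. Exact solutions are treated in Section 6 and problem (2) in Section 7.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$. Scalar functions act on vectors componentwise. A *$d$-bit number* is an integer multiple of $2^{-d}$ of magnitude at most $2^d$. Throughout,

$$\ell=\lceil\log_2n\rceil+10 .$$

Bit operations are counted on a random access machine with logarithmic cost. The notation $\tilde O(f)$ means $O(f\log^{O(1)}(2+f))$. In our bounds it hides powers of $\log\log(1/\epsilon)$ but no power of $\log(1/\epsilon)$.

We fix $\omega\in(2,3]$ such that some recursive bilinear algorithm over the rationals multiplies $n\times n$ matrices in $O(n^\omega)$ operations. For example, $\omega=2.38$ is admissible. Products, quotients, square roots, and exponentials can be computed to $d$ significant bits in $\tilde O(d)$ bit operations [16, 2]. In particular, matrices with $d$-bit entries can be multiplied in $\tilde O(n^\omega d)$ bit operations.

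## 2 The Algorithm

Given $(x^0,y^0)>0$, let $\mu_k=(x^k)^Ty^k/n$ and $r^k=y^k-Mx^k-q$. The iterates lie near the infeasible central path $(x(\nu),y(\nu))$, $0<\nu\le1$, defined by

$$y=Mx+q+\nu r^0,\qquad XY\mathbf 1=\nu\mu_0\mathbf 1,\qquad (x,y)>0. \tag{3}$$

Put

$$U=2(I+M)^{-1}-I,\qquad g(\nu)=-(\nu\mu_0)^{-1/2}(I+M)^{-1}(q+\nu r^0). \tag{4}$$

Since $U(I+M)v=(I-M)v$ and $M$ is p.s.d., we have $\|U\|\le1$. The substitution $(x,y)=\sqrt{\nu\mu_0}\,(e^\theta,e^{-\theta})$ turns (3) into

$$F(\theta)\triangleq\sinh\theta-U\cosh\theta-g=0 \tag{5}$$

with $g=g(\nu)$. In the variable $2\sinh\theta$, this is the fixed-point equation of [8].

We call any pair $(U,g)$ with $\|U\|\le1$ a *system*, and a solution of (5) its *center*. For $p\in\mathbb R^n$, let $C=\operatorname{diag}(\cosh p)$, $S=\operatorname{diag}(\sinh p)$, and

$$N_p=C-US,\qquad U_p=N_p^{-1}(UC-S). \tag{6}$$

Lemma 3.3 shows that passing from $(U,g)$ to $(U_p,N_p^{-1}g)$ subtracts $p$ from the center.

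A *track* is a triple $(U,b,c)$ with $\|U\|\le1$ and $b,c\in\mathbb R^n$. It stands for the sequence of systems

$$(U,\ 2^tb+2^{-t}c),\qquad t=0,1,2,\dots$$

To *truncate a track for length $K$*, put $\eta=2^{-5K\ell}$. Compute approximations $\tilde U,b',c'$ with $O(K\ell)$ fractional bits and errors of norm at most $\eta/2$, and set $U'=(1-\eta/2)\tilde U$. Then $\|U'\|\le1$, and each member of $(U',b',c')$ is within $\eta$ of the original.

The algorithm uses four procedures. Their real arguments are evaluated only to the precision specified in the analysis. Let $W$ and $T$ be the least powers of two with $W\ge2^{11}n\ell$ and $T\ge2\ell$, and put $h=1/(64W)$ and $J=T/h$.

**Relax**$(U,g)$

1. Set $\theta,\Delta,\tau\leftarrow0\in\mathbb R^n$.
2. For $j=1,\dots,J$:
   - Record $\theta^{(j)}\leftarrow\theta$.
   - Obtain $f^{(j)}$ and $\sigma$ with $\|f^{(j)}-F(\theta)\|\le1/(8WT)$ and $\cosh\theta\le\sigma\le2\cosh\theta$.
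   - Set $\Delta\leftarrow\Delta-hf^{(j)}$ and $\tau\leftarrow\tau+h(\sigma+|f^{(j)}|)$.
   - *Release* each $i$ with $\tau_i\ge1/8$: set $\theta_i\leftarrow\theta_i+\Delta_i$, then $\Delta_i\leftarrow0$ and $\tau_i\leftarrow0$.
3. Return $J^{-1}\sum_j\theta^{(j)}$.

**Recenter**$(U,g)$

1. Set $p\leftarrow0$.
2. Repeat $\ell+3$ times: $p\leftarrow p+\text{Relax}(U_p,N_p^{-1}g)$.
3. Return $p$.

**Advance**$(U,b,c,K)$, where $K$ is a power of two

1. If $K=1$, return $\text{Recenter}(U,2b+c/2)$.
2. Set $p\leftarrow0$. For $s=0$ and then $s=K/2$:
   - Let $(U',b',c')$ be a truncation of $(U_p,\,2^sN_p^{-1}b,\,2^{-s}N_p^{-1}c)$ for length $K/2$.
   - Set $p\leftarrow p+\text{Advance}(U',b',c',K/2)$.
3. Return $p$.

**Center**$(U,g,\kappa)$, where $\kappa\ge\ell$ is an integer

1. Let $K$ be the least power of two with $K\ge3\kappa$. Put $b=2^{-K}g$ and $c=-U\mathbf 1-b$.
2. Let $(U',b',c')$ be a truncation of $(U,b,c)$ for length $K$. Set $p\leftarrow\text{Advance}(U',b',c',K)$.
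3. Set $p\leftarrow p+\text{Recenter}(U_p,N_p^{-1}g)$.
4. For $j=0,\dots,\lceil\log_2\kappa\rceil-1$, add to $p$ the Newton step $U_p\mathbf 1+N_p^{-1}g$, computed with error at most $\frac14 2^{-2^{j+1}}$.
5. Return $p$.

The main algorithm follows.

**Given** $(x^0,y^0)>0$, set $\nu_0=1$. **For** $k=1,2,\dots$:

1. Set $\nu_k\leftarrow\nu_{k-1}^2/2$ and $\kappa\leftarrow\beta+\ell+2^k$.
2. Run $\text{Center}(U,g(\nu_k),\kappa)$ on the system (4), abandoning it if it exceeds the operation bound of Theorem 5.4.
3. If it returns $p$ with $\|p\|_\infty\le\kappa+1$, compute $x=\sqrt{\nu_k\mu_0}\,e^p$ to $\kappa$ fractional bits and set $y=Mx+q+\nu_kr^0$ exactly. Accept $(x,y)$ as $(x^k,y^k)$ if
$$x>0,\qquad\|XY\mathbf 1-\nu_k\mu_0\mathbf 1\|\le\nu_k^2\mu_0/5. \tag{7}$$
4. If no point was accepted, double $\kappa$ and go to step 2.

The saving comes from Advance. It covers half of its track using data of half the length. It then consults its own longer data once, to rescale the problem at the point reached, and covers the second half in the same way. Depth $j$ of the recursion thus involves $O(2^j)$ inversions in precision proportional to $K/2^j$.

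Each major iteration builds its own track and does not use the previous iterate. Since $\log(1/\nu_k)$ doubles at each iteration, this repetition costs only a logarithmic factor.

## 3 Perturbation and Scaling of Centers

For a system $(U,g)$, define the affine set

$$\mathcal A(U,g)=\{(x,y)\mid x-y=U(x+y)+2g\}.$$

Then $\theta$ is a center exactly when $(e^\theta,e^{-\theta})\in\mathcal A(U,g)$. For the system (4), the solutions of the linear equation in (3) form the set $\sqrt{\nu\mu_0}\,\mathcal A(U,g(\nu))$. We measure distances with the convex function

$$V(u)=\sum_i(\cosh u_i-1)\ \ge\ \tfrac12\|u\|^2 .$$

The first lemma collects familiar consequences of monotonicity.

**Lemma 3.1** *Any two points $(x,y),(x',y')$ of $\mathcal A(U,g)$ satisfy*

$$x^Ty'+y^Tx'\le x^Ty+x'^Ty'. \tag{8}$$

*If $\mathcal A(U,g)$ contains a strictly positive point, the system has a unique center $\theta^*$, and for every $\theta$,*

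$$F(\theta)^T(\sinh\theta-\sinh\theta^*)\ge\tfrac12\|F(\theta)\|^2+V(\theta-\theta^*). \tag{9}$$

*Proof.* With $v=(x+y)-(x'+y')$ we have $4(x-x')^T(y-y')=\|v\|^2-\|Uv\|^2\ge0$, which is (8).

For any $\theta$, the point $(e^\theta-F(\theta),\,e^{-\theta}+F(\theta))$ lies in $\mathcal A(U,g)$. Applying (8) to this point and $(x',y')$ gives

$$F(\theta)^T(2\sinh\theta-x'+y')\ge\|F(\theta)\|^2+y'^Te^\theta+x'^Te^{-\theta}-n-x'^Ty'. \tag{10}$$

Let $(x',y')>0$, and regard $F$ as a continuous function of $\zeta=2\sinh\theta-x'+y'$. By (10), $F^T\zeta>0$ on a sufficiently large sphere. Brouwer's theorem therefore gives a zero $\theta^*$ of $F$. Taking $(x',y')=(e^{\theta^*},e^{-\theta^*})$ in (10) yields (9), and (9) implies uniqueness. ∎

The next bound does not depend on $U$. This is the reason that no condition number appears in our results.

**Lemma 3.2** *If $\rho\triangleq e^{\|\theta\|_\infty}\|F(\theta)\|\le1/4$, then the system has a center $\theta^*$, and $\|\theta-\theta^*\|\le4\rho$.*

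*Proof.* The point $(e^\theta-F(\theta),e^{-\theta}+F(\theta))$ is strictly positive, so $\theta^*$ exists. Put $v_i=e^{|\theta_i-\theta_i^*|}-1$. Then

$$\cosh(\theta_i-\theta_i^*)-1=\frac{v_i^2}{2(1+v_i)},\qquad|\sinh\theta_i-\sinh\theta_i^*|\le e^{|\theta_i|}v_i .$$

By (9), $\|v\|^2/(2(1+\|v\|))\le\rho\|v\|$. Since $2\rho\le1/2$, it follows that $\|v\|\le4\rho$. Finally, $|\theta_i-\theta_i^*|\le v_i$. ∎

**Lemma 3.3** *For every $p$ we have $\|N_p\|,\|N_p^{-1}\|\le e^{\|p\|_\infty}$ and $\|U_p\|\le1$. If $(U,g)$ has center $\theta^*$, then $(U_p,N_p^{-1}g)$ has center $\theta^*-p$.*

*Proof.* The bound on $\|N_p\|$ follows from $\|C\|+\|S\|=e^{\|p\|_\infty}$. Because $C^2-S^2=I$, any $v\ne0$ satisfies

$$\|N_pv\|\ge\|Cv\|-\|Sv\|=\frac{\|v\|^2}{\|Cv\|+\|Sv\|}\ge e^{-\|p\|_\infty}\|v\|.$$

Expanding the products gives

$$N_pN_p^T-(UC-S)(UC-S)^T=I-UU^T\succeq0,$$

so $U_pU_p^T\preceq I$. The addition formulas give

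$$F(p+\theta)=N_p\big(\sinh\theta-U_p\cosh\theta-N_p^{-1}g\big),$$

which proves the last claim. ∎

We need to evaluate (6) in finite precision. Part (a) of the next lemma expresses the logarithmic stability of recursive inversion, due to Demmel, Dumitriu, and Holtz [5]. We include the argument.

**Lemma 3.4** *Let $d\ge\ell$. Each of the following can be computed with error at most $2^{-d}$ in $\tilde O(n^\omega d)$ bit operations, from $O(d)$-bit approximations to the inputs:*

*(a) $A^{-1}$, when $\|A\|,\|A^{-1}\|\le2^d$;*

*(b) $U_p$ and $N_p^{-1}g$, when $\|U\|\le1$, $\|p\|_\infty\le d$, and $\|g\|\le2^d$.*

*Proof.* The identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$ allows us to replace $A$ by an $O(d)$-bit approximation. Since $A^{-1}=(A^TA)^{-1}A^T$, it suffices to invert a symmetric matrix $G$ with spectrum in $[1/\Lambda,\Lambda]$ to within $\eta\le1$, where $\log\Lambda$ and $\log(1/\eta)$ are $O(d)$. Pad $G$ with an identity block so that its order is a power of two.

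Split $G$ into four equal blocks and let $Z=G_{22}-G_{21}G_{11}^{-1}G_{12}$. Both $G_{11}$ and $Z$ have spectrum in $[1/\Lambda,\Lambda]$, and

$$G^{-1}=\begin{bmatrix}G_{11}^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-G_{11}^{-1}G_{12}\\I\end{bmatrix}Z^{-1}\begin{bmatrix}-G_{11}^{-1}G_{12}\\I\end{bmatrix}^T .$$

Perform the two recursive inversions and all roundings with error at most $\eta'$, preserving symmetry. The error in $Z$ is $O(\Lambda^2\eta')$, the error in $Z^{-1}$ is $O(\Lambda^4\eta')$, and the final error is $O(\Lambda^8\eta')$. So we may take $\eta'$ to be a small constant times $\eta\Lambda^{-8}$. The computed $Z$ then has spectrum in $[1/(2\Lambda),2\Lambda]$.

There are $O(\ell)$ levels of recursion, so all numbers have $O(d\ell)$ bits. The total cost is $\sum_j2^j(n/2^j)^\omega\,\tilde O(d\ell)=\tilde O(n^\omega d)$. This proves (a). Part (b) follows from (a) and Lemma 3.3. ∎

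## 4 Bounds for the Recentering Step

In this section we assume that the system $(U,g)$ has a center $\theta^*$ with

$$V(\theta^*)\le512n. \tag{11}$$

Then $\|\cosh\theta^*\|_1\le513n$, $\|\theta^*\|_\infty\le\ell-1$, and $\|g\|=O(n)$. The analysis uses the Bregman distance

$$\Phi(\theta)=\sum_i\Phi_i(\theta_i),\qquad\Phi_i(a)=\cosh a-\cosh\theta_i^*-(a-\theta_i^*)\sinh\theta_i^*\ \ge0 .$$

**Lemma 4.1** *We have $\Phi(0)\le\ell\,V(\theta^*)$, and $\|\cosh\theta\|_1\le2\Phi(\theta)+1026n$ for all $\theta$.*

*Proof.* For $a>0$ we have $\sinh a/(\cosh a-1)=\coth(a/2)\le1+2/a$. Hence $\Phi_i(0)\le(1+|\theta_i^*|)(\cosh\theta_i^*-1)$, which gives the first bound.

For the second, let $u=|a|-|\theta_i^*|$. Then $(a-\theta_i^*)\sinh\theta_i^*\le u\,|\sinh\theta_i^*|$. Since $u\le e^{u-1}$, this is at most $\frac12e^{|a|-1}\le\frac12\cosh a$. Therefore $\Phi_i(a)\ge\frac12\cosh a-\cosh\theta_i^*$, and we sum over $i$. ∎

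**Lemma 4.2** *Under (11), Relax returns a vector $p$ with*

$$V(\theta^*-p)\le\tfrac12V(\theta^*)+\tfrac1{32}.$$

*It can be carried out in $\tilde O(n^2)$ bit operations, using $O(\ell)$-bit numbers and $O(\ell)$-bit approximations to $U$ and $g$.*

*Proof.* We show by induction that $\|\cosh\theta^{(j)}\|_1\le W$ for every $j$. This is clear for $j=1$. Suppose that it holds for all $j\le j_0$.

For these $j$, both $\|\sinh\theta^{(j)}-\sinh\theta^*\|$ and $\|\cosh\theta^{(j)}-\cosh\theta^*\|$ are at most $2W$. Thus $\|F(\theta^{(j)})\|\le4W$ and $\|f^{(j)}\|\le5W$. A counter $\tau_i$ grows by at most $7hW<1/8$ in one step, so it never exceeds $1/4$. Replacing $F(\theta^{(j)})$ by $f^{(j)}$ in (9) loses at most $(2W+5W)/(8WT)$, and so

$$(f^{(j)})^T(\sinh\theta^{(j)}-\sinh\theta^*)\ge\tfrac12\|f^{(j)}\|^2+V(\theta^{(j)}-\theta^*)-1/T. \tag{12}$$

Fix $i$, and cut the steps $1,\dots,j_0$ into runs that end at the releases of $i$. The last run may be unfinished. During a run $\mathcal R$, the component $\theta_i^{(j)}$ has a constant value $a$, and $\Delta_i$ accumulates the amount $D=-h\sum_{j\in\mathcal R}f_i^{(j)}$. The bound on the counter gives $|D|\le1/4$ and $|\mathcal R|\,h\cosh a\le1/4$. By Taylor's theorem and the Cauchy–Schwarz inequality,

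$$\begin{aligned}\Phi_i(a+D)-\Phi_i(a)&\le D(\sinh a-\sinh\theta_i^*)+D^2\cosh a\\&\le-h\sum_{j\in\mathcal R}\Big[f_i^{(j)}(\sinh a-\sinh\theta_i^*)-\tfrac14(f_i^{(j)})^2\Big].\end{aligned}$$

Sum over all runs and all $i$. The left sides telescope. Using (12) and $j_0h\le T$, we find that the values of $\theta$ and $\Delta$ after step $j_0$ satisfy

$$\Phi(\theta+\Delta)+h\sum_{j\le j_0}\Big[\tfrac14\|f^{(j)}\|^2+V(\theta^{(j)}-\theta^*)\Big]\le\Phi(0)+1. \tag{13}$$

Since $\|\Delta\|_\infty\le1/4$ and $\ell\ge10$, Lemma 4.1 gives

$$\|\cosh\theta\|_1\le e^{1/4}(1024n\ell+2+1026n)\le W.$$

This completes the induction.

Now take $j_0=J$ in (13). By convexity of $V$, the returned average satisfies

$$V(p-\theta^*)\le(\ell\,V(\theta^*)+1)/T.$$

The first claim follows because $T\ge2\ell$ and $T\ge32$.

Each release removes at least $1/8$ from a counter. By (13) and $2\|f\|_1\le n+\|f\|^2$, the number of releases is at most

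$$8h\sum_{j\le J}\big(2W+\|f^{(j)}\|_1\big)\le16WT+4nT+16(\Phi(0)+1)=O(n\ell^2).$$

The number of steps is $J=64WT=O(n\ell^2)$ as well.

To implement the procedure, store $O(\ell)$-bit approximations $\tilde U,\tilde g,\tilde s,\tilde c$ to $U,g,\sinh\theta,\cosh\theta$. Maintain $f=\tilde s-\tilde U\tilde c-\tilde g$ exactly, and take $\sigma=\tilde c+\frac12\mathbf 1$. Since $\|\cosh\theta\|_1\le W$, this meets the required tolerances. A release changes one entry of $\tilde s$ and one of $\tilde c$, so updating $f$ needs one column of $\tilde U$. Each step and each release therefore costs $\tilde O(n)$ bit operations. Because $h$ and $J$ are powers of two, the vectors $\theta,\Delta,\tau,p$ are represented exactly with $O(\ell)$ bits per entry. ∎

**Theorem 4.3** *Under (11), Recenter returns a vector $p$ of $O(\ell)$-bit numbers with $\|p-\theta^*\|\le1/2$. It uses $\tilde O(n^\omega)$ bit operations and $O(\ell)$-bit approximations to $U$ and $g$.*

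*Proof.* By Lemma 3.3, each call of Relax receives a system with center $\theta^*-p$. By Lemma 4.2 and induction, each of these systems satisfies (11), and after $j$ calls

$$V(\theta^*-p)\le2^{-j}\,512n+\tfrac1{16}.$$

For $j=\ell+3$ the right side is at most $1/8$, so $\|p-\theta^*\|\le1/2$. Throughout we have $\|p\|_\infty\le2\ell$, and Lemma 3.4(b) supplies the input of each call in $\tilde O(n^\omega)$ bit operations. ∎

## 5 Bit Complexity and Global Quadratic Convergence

We say that a track is *$\lambda$-regular of length $K$* if its systems have centers $\theta^0,\dots,\theta^K$ satisfying

$$\|\theta^0\|_\infty\le1+\lambda,\qquad\|\cosh(\theta^{t+1}-\theta^t)\|_1\le8e^{2\lambda}n\quad(0\le t<K). \tag{14}$$

When $\lambda\le1$, consecutive centers differ by at most $\ln(16e^2n)\le\ell-2$ in each component. Hence

$$\|\theta^t\|_\infty\le2+t(\ell-2)\le K\ell. \tag{15}$$

Equation (5) at $t=0$ and $t=1$ then bounds $b+c$ and $2b+c/2$, so that $\|b\|,\|c\|\le2^{O(\ell)}$. A truncation of such a track therefore consists of $O(K\ell)$-bit numbers. The next lemma shows that this many bits are enough.

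**Lemma 5.1** *Let a track be $\lambda$-regular of length $K$, with $\lambda\le1$. Truncating it for length $K$ moves each of $\theta^0,\dots,\theta^K$ by at most $1/(4K)$. The truncated track is $(\lambda+1/(4K))$-regular of length $K$.*

*Proof.* Let $F'$ be the map (5) for system $t$ of the truncated track. By (15),

$$\|F'(\theta^t)\|\le2^{-5K\ell}\big(\sqrt n\,e^{K\ell}+2^K+1\big)\le3\sqrt n\,e^{K\ell}2^{-5K\ell}.$$

Since $e^2<8$ and $2^\ell\ge1024n$, we obtain

$$e^{\|\theta^t\|_\infty}\|F'(\theta^t)\|\le3\sqrt n\,2^{-2K\ell}\le1/(16K).$$

Lemma 3.2 gives the existence of the new center and the bound on its displacement. Regularity follows from $\cosh(a+a')\le e^{|a'|}\cosh a$. ∎

**Lemma 5.2** *Let $K$ be a power of two. Given a track of $O(K\ell)$-bit numbers that is $(1/K)$-regular of length $K$, Advance returns $p$ with*

$$\|p-\theta^K\|_\infty\le1-\frac1{2K}$$

*in $\tilde O(n^\omega K)$ bit operations.*

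*Proof.* We use induction on $K$. For $K=1$, (14) gives $\|\cosh\theta^1\|_1\le8e^4n\le512n$, and Theorem 4.3 applies.

Let $K\ge2$, and suppose that the pass with index $s$ begins with

$$\|\theta^s-p\|_\infty\le1+1/K. \tag{16}$$

This holds for $s=0$ by (14). By Lemma 3.3, the track $(U_p,2^sN_p^{-1}b,2^{-s}N_p^{-1}c)$ has centers $\theta^{s+t}-p$. It is therefore $(1/K)$-regular of length $K/2$.

By Lemma 5.1, truncation moves these centers by at most $1/(2K)$ and leaves a $(2/K)$-regular track. The recursive call has error at most $1-1/K$. After the update of $p$ we thus have

$$\|\theta^{s+K/2}-p\|_\infty\le1-\frac1K+\frac1{2K}=1-\frac1{2K}.$$

For $s=0$ this establishes (16) for the second pass. For $s=K/2$ it is the required bound.

The vector $p$ is a sum of outputs of Recenter, so its entries have $O(\ell)$ fractional bits. By (15) and (16), $\|p\|_\infty=O(K\ell)$. Lemma 3.4(b) with $d=O(K\ell)$ therefore produces each truncation in $\tilde O(n^\omega K)$ bit operations. The cost $\mathcal T(K)$ satisfies

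$$\mathcal T(1)=\tilde O(n^\omega),\qquad\mathcal T(K)\le2\,\mathcal T(K/2)+\tilde O(n^\omega K),$$

and hence $\mathcal T(K)=\tilde O(n^\omega K)$. ∎

The track built by Center is an infeasible central path with a large starting point. Its regularity follows from an estimate of the type in [19, Lemma 3.3]. For feasible paths, the corresponding $\ell_1$ bound appears in [18, 8].

**Lemma 5.3** *Suppose that $(U,g)$ has a center $\theta^*$ with $\|\theta^*\|_\infty\le\kappa$, where $\kappa\ge\ell$. Then the track $(U,b,c)$ in step 1 of Center is $0$-regular of length $K$, and $\|\theta^K-\theta^*\|\le1$.*

*Proof.* Write $\mathcal A_\nu=\mathcal A(U,b+\nu c)$ and $(\bar x,\bar y)=2^{-K}(e^{\theta^*},e^{-\theta^*})$. Then

$$(\mathbf 1,\mathbf 1)\in\mathcal A_1,\qquad(\bar x,\bar y)\in\mathcal A_0,\qquad0<\bar x,\bar y\le\mathbf 1,\qquad\bar x^T\bar y=4^{-K}n .$$

Fix $t\in\{0,\dots,K\}$ and let $\nu=4^{-t}$. The point $\nu(\mathbf 1,\mathbf 1)+(1-\nu)(\bar x,\bar y)$ is strictly positive and lies in $\mathcal A_\nu$. The inner product of its two halves is at most $3n\nu$. System $t$ of the track has affine set $2^t\mathcal A_\nu$, so its center $\theta^t$ exists, and $\theta^0=0$.

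Put $(x^t,y^t)=2^{-t}(e^{\theta^t},e^{-\theta^t})\in\mathcal A_\nu$. Applying (8) to these two points of $\mathcal A_\nu$ gives $(1-\nu)(\bar y^Tx^t+\bar x^Ty^t)\le4n\nu$. Hence

$$\bar y^Tx^t+\bar x^Ty^t\le6n\nu$$

for $t\ge1$. For $t=0$ this bound is immediate.

For $t<K$, apply (8) in $\mathcal A_{\nu/4}$ to $(x^{t+1},y^{t+1})$ and $\frac14(x^t,y^t)+\frac34(\bar x,\bar y)$. Dropping nonnegative terms on the left, we obtain

$$\frac\nu4\|\cosh(\theta^{t+1}-\theta^t)\|_1\le n\nu\Big(\frac14+\frac1{16}+\frac{18}{16}+\frac9{64}\Big)\le2n\nu .$$

This proves (14) with $\lambda=0$.

Finally, (5) gives $\|g\|\le2\sqrt n\,e^\kappa$, so $\|c\|\le3\sqrt n$. System $K$ of the track is $(U,g+2^{-K}c)$, and its residual at $\theta^*$ has norm at most $3\sqrt n\,2^{-K}$. Since $K\ge2\kappa+\ell$, Lemma 3.2 applies with $\rho\le1/4$. ∎

**Theorem 5.4** *Let $\kappa\ge\ell$, and suppose that $(U,g)$ has a center $\theta^*$ with $\|\theta^*\|_\infty\le\kappa$. Then Center returns $p$ with $\|p-\theta^*\|\le2^{-\kappa}$. It uses $\tilde O(n^\omega\kappa)$ bit operations and $O(\kappa\ell)$-bit approximations to $U$ and $g$.*

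*Proof.* By Lemmas 5.1–5.3, step 2 ends with $\|p-\theta^*\|_\infty\le2$. The system in step 3 therefore satisfies (11), and that step ends with $\|p-\theta^*\|\le1/2$.

In step 4, the error $u=\theta^*-p$ satisfies $\sinh u=U_p\cosh u+N_p^{-1}g$. When $\|u\|\le1$, it follows that

$$\|u-U_p\mathbf 1-N_p^{-1}g\|\le\|u-\sinh u\|_1+\|\cosh u-\mathbf 1\|_1=\sum_i\big(e^{|u_i|}-1-|u_i|\big)\le\tfrac34\|u\|^2 .$$

Including the rounding error, pass $j$ improves the bound $\|u\|\le2^{-2^j}$ to $\|u\|\le2^{-2^{j+1}}$. The final error is at most $2^{-\kappa}$.

Step 2 costs $\tilde O(n^\omega\kappa)$ by Lemma 5.2. Steps 3 and 4 need one call of Recenter and $O(\log\kappa)$ applications of Lemma 3.4(b) with $d=O(\kappa)$. ∎

We return to problem (1). The rest of this section uses the following assumption.

**Assumption 1** *The entries of $M$, $q$, and $(x^0,y^0)>0$ are $\beta$-bit numbers, $\beta\ge1$. There is a pair $(\bar x,\bar y)\ge0$ with $\bar y=M\bar x+q$ and $\|\bar x\|_\infty\le R$, where $R\ge1$.*

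Our main result is the next theorem with its corollary.

**Theorem 5.5** *Under Assumption 1, every iteration of the algorithm terminates, and for all $k\ge0$,*

$$(x^k,y^k)>0,\qquad r^k=\nu_kr^0,\qquad\nu_k=2^{1-2^k},\qquad\mu_{k+1}\le\mu_k^2/\mu_0 .$$

*Iteration $k\ge1$ takes $\tilde O(n^\omega(\beta+\log R+2^k))$ bit operations.*

*Proof.* For $\nu\in(0,1]$, the point

$$(x',y')=\nu(x^0,y^0)+(1-\nu)(\bar x,\bar y)$$

is strictly positive and satisfies the linear equation in (3). By Lemma 3.1, the point $(x(\nu),y(\nu))$ exists and is unique, and

$$y'^Tx(\nu)+x'^Ty(\nu)\le n\nu\mu_0+x'^Ty'. \tag{17}$$

Take $\nu=\nu_k$ and put $\kappa_*=\beta+\ell+\log_2R+2^k$. The number $\nu\mu_0$ and all components of $(x',y')$ lie between $2^{-O(\kappa_*)}$ and $2^{O(\kappa_*)}$. By (17) and $x_i(\nu)y_i(\nu)=\nu\mu_0$, the same is true of the components of $(x(\nu),y(\nu))$. So the center of $(U,g(\nu))$ has maximum norm $O(\kappa_*)$.

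Once $\kappa$ exceeds a sufficiently large constant multiple of $\kappa_*$, Theorem 5.4 applies. The pair formed in step 3 is then within $2^{O(\kappa_*)-\kappa}$ of $(x(\nu),y(\nu))$, and it passes the test (7).

A trial with parameter $\kappa$ costs $\tilde O(n^\omega\kappa)$ whether or not it succeeds. This includes the evaluation of (4) by Lemma 3.4(a), since $\|(I+M)^{-1}\|\le1$, and the exact test (7). Summing over the doubling values of $\kappa$ gives $\tilde O(n^\omega\kappa_*)$.

Any accepted point is strictly positive by (7) and has residual $\nu_kr^0$ by construction. Also $\frac45\nu_k\mu_0\le\mu_k\le\frac65\nu_k\mu_0$ for all $k\ge0$. Hence

$$\mu_{k+1}\le\tfrac35\nu_k^2\mu_0\le\tfrac{15}{16}\,\mu_k^2/\mu_0 .$$

∎

**Corollary 5.6** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. The algorithm reaches an iterate with $\mu_k\le\epsilon$ and $\|r^k\|\le\epsilon$ in*

$$\tilde O\big(n^\omega(\beta+\log R+\log(1/\epsilon))\big)$$

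*bit operations.*

*Proof.* Both $\mu_0$ and $\|r^0\|$ are at most $2^{O(\beta+\ell)}$. The two inequalities therefore hold for some $k$ with $2^k=O(\beta+\ell+\log(1/\epsilon))$. Add the costs of the first $k$ iterations. ∎

Wright [19, Theorem 5.5] proves R-subquadratic convergence of the iterates under strict complementarity. Our iterates do not need that assumption.

**Theorem 5.7** *Under Assumption 1, the sequence $(x^k,y^k)$ converges R-quadratically to a solution of (1).*

*Proof.* A feasible monotone LCP has a solution [4, Theorem 3.1.2]. Using one as $(\bar x,\bar y)$ in (17) and dividing by $\nu$, we obtain

$$(y^0)^Tx(\nu)+(x^0)^Ty(\nu)\le2n\mu_0+\bar y^Tx^0+\bar x^Ty^0 .$$

So the path (3) is bounded. It is also semialgebraic. A bounded semialgebraic function on $(0,1]$ has a limit at $0$ and approaches it at rate $O(\nu^\gamma)$ for some $\gamma\in(0,1]$; see [1, Sections 2.5–2.6]. The limit $(x^*,y^*)$ of the path solves (1).

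Let $a_i=x_i^k/x_i(\nu_k)$ and $a_i'=y_i^k/y_i(\nu_k)$, where $k\ge1$. By (8), $\sum_i(a_i+a_i')\le\sum_i(1+a_ia_i')$. Together with (7), this gives

$$\sum_i\Big(\sqrt{a_i}-\sqrt{a_i'}\Big)^2\le\sum_i\Big(1-\sqrt{a_ia_i'}\Big)^2\le\nu_k^2/25 .$$

Thus $a_i$ and $a_i'$ are both $1+O(\nu_k)$, and $\|(x^k,y^k)-(x^*,y^*)\|=O(\nu_k^\gamma)$. The sequence $\nu_k^\gamma$ converges Q-quadratically to zero. ∎

## 6 Exact Solutions and Infeasible Problems

In this section (1) need not be feasible. We assume the following instead.

**Assumption 2** *The entries of $M$ and $q$ are integers. An integer $L\ge n$ is given such that every minor of $[M\ \ q]$ has magnitude at most $2^L$.*

For $\beta$-bit integers, Hadamard's inequality allows $L=\lceil n(\beta+\log_2n)\rceil$.

We use the classical Tikhonov regularization [4, Section 5.6]. For $\delta>0$, the LCP with data $(M+\delta I,q)$ has a unique solution $(x_\delta,y_\delta)$, since its matrix is positive definite [4, Section 3.1]. From $x_\delta^Ty_\delta=0$ we obtain

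$$\delta\|x_\delta\|^2+q^Tx_\delta\le0,\qquad\text{and so}\qquad\delta\|x_\delta\|\le\|q\|. \tag{18}$$

Put $H=4^L$ and $\delta_0=1/(32H^4)$.

**Lemma 6.1** *Under Assumption 2, the limit $w=\lim_{\delta\downarrow0}\delta x_\delta$ exists. If $w=0$, then $x^*=\lim_{\delta\downarrow0}x_\delta$ exists as well. Each component of these limits is a fraction with denominator at most $H$, and it differs by at most $1/(8H^2)$ from the corresponding value at $\delta=\delta_0$.*

*Proof.* Expand a minor of $[M+\delta I\ \ q]$ by linearity in its columns. The result is an integer polynomial in $\delta$ whose coefficients have absolute sum at most $2^{n+L}\le H$. If it is not identically zero, then on $(0,\delta_0]$ it has the form

$$\delta^j(a+\xi(\delta)),\qquad a\in\mathbb Z,\quad1\le|a|\le H,\quad|\xi(\delta)|\le H\delta\le\tfrac12 .$$

In particular, its sign is constant on that interval.

Let $B$ be the support of $x_{\delta_0}$. Consider the solution of $y=(M+\delta I)x+q$ with $y_B=0$ and $x_i=0$ for $i\notin B$. By Cramer's rule, each remaining component is, up to sign, one of these minors divided by $\det(M_{BB}+\delta I)$. This solution is nonnegative at $\delta_0$ and hence on all of $(0,\delta_0]$. It therefore equals $(x_\delta,y_\delta)$ there.

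Each component of $x_\delta$ is thus identically zero or has the form

$$\delta^j\,\frac{a+\xi(\delta)}{a'+\xi'(\delta)},\qquad j\in\mathbb Z,$$

with the same $a'$ for all components. By (18), $j\ge-1$. So $w$ exists, and if $w=0$ then every $j$ is nonnegative.

An expression of this form with $j\ge0$ tends to $0$ or to $a/a'$, and it differs from its limit by at most $4H^2\delta$. Apply this to $\delta x_\delta$, and also to $x_\delta$ when $w=0$. ∎

**Theorem 6.2** *Under Assumption 2, $\tilde O(n^\omega L)$ bit operations suffice to decide whether (1) is feasible and to compute exactly*

*(a) the solution of (1) with least $\|x\|$, if (1) is feasible;*

*(b) a vector $w\ge0$ with $M^Tw\le0$ and $q^Tw<0$, if it is not.*

*In case (b), $w$ is also the shortest vector for which the LCP with data $(M,q+w)$ is feasible.*

*Proof.* Apply Corollary 5.6 to $(M+\delta_0I,q)$, starting from $(\mathbf 1,\mathbf 1)$. Here $\beta=O(L)$, and (18) allows $\log R=O(L)$. The resulting point $(x,y)$ satisfies $(x-x_{\delta_0})^T(y-y_{\delta_0})\le x^Ty\le n\epsilon$. Hence

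$$\delta_0\|x-x_{\delta_0}\|^2\le n\epsilon+\epsilon\|x-x_{\delta_0}\| .$$

A choice $\epsilon=2^{-O(L)}$ gives $\|x-x_{\delta_0}\|\le1/(8H^2)$, at a cost of $\tilde O(n^\omega L)$.

By Lemma 6.1, we now know each component of $w$ to within $1/(4H^2)$. When $w=0$, the same is true of $x^*$. Each such component is the last continued-fraction convergent of its approximation with denominator at most $H$. The continued fraction of an $O(L)$-bit number, and any one of its convergents, can be computed in $\tilde O(L)$ bit operations [15]. A binary search over the convergents therefore recovers the component at the same cost.

Suppose that $w=0$. Passing to the limit shows that $x^*$ and $y^*=Mx^*+q$ solve (1). The components of $x^*$ have a common denominator at most $H$, so $y^*$ costs $\tilde O(n^2L)$. For any solution $(\bar x,\bar y)$,

$$\delta x_\delta^T(x_\delta-\bar x)\le(x_\delta-\bar x)^T(y_\delta-\bar y)\le0 .$$

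Thus $\|x_\delta\|\le\|\bar x\|$, and $x^*$ has least norm.

Suppose that $w\ne0$. Taking limits in $\delta x_\delta\ge0$, $\delta y_\delta\ge0$, and $\delta^2x_\delta^Ty_\delta=0$ gives $w\ge0$, $Mw\ge0$, and $w^TMw=0$. Since $M$ is p.s.d., $(M+M^T)w=0$, and so $M^Tw\le0$. By (18), $q^Tw\le-\|w\|^2<0$.

If $x\ge0$ and $Mx+q+v\ge0$, multiplication by $w^T$ gives $w^Tv\ge\|w\|^2$. Hence $\|v\|\ge\|w\|$, and in particular (1) is infeasible. On the other hand, the data $(M,q+\delta x_\delta)$ are feasible for every $\delta>0$. The vectors $q'$ for which $(M,q')$ is feasible form a finitely generated cone, which is closed. So $(M,q+w)$ is feasible. ∎

For $\beta$-bit integers the bound is $\tilde O(n^{\omega+1}\beta)$. We do not claim that it is optimal. Nonsingular integer linear systems, for example, can be solved in $\tilde O(n^\omega\beta)$ expected bit operations [17].

## 7 Extension to Mixed Problems, LP, and QP

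Since we have not assumed strict feasibility, the free variables in (2) can simply be split. Write $z=z^+-z^-$ and put

$$E=\begin{bmatrix}I&0&0\\0&I&-I\end{bmatrix},\qquad\hat M=E^TME,\qquad\hat q=E^Tq .$$

The matrix $\hat M$ is p.s.d. of order $n+2m$.

**Theorem 7.1** *Consider problem (2).*

*(a) Suppose that the data are $\beta$-bit numbers and that some feasible point has $\|(x,z)\|_\infty\le R$, where $R\ge1$. For $\epsilon\in(0,1)$, a triple $(x,y,z)$ with $(x,y)>0$, $x^Ty\le\epsilon$, and residual norm at most $\epsilon$ can be found in $\tilde O((n+m)^\omega(\beta+\log R+\log(1/\epsilon)))$ bit operations.*

*(b) Suppose that the data are integers and that $L\ge n+m$ is given such that all minors of $[M\ \ q]$ are at most $2^L$ in magnitude. Then an exact solution or a certificate of infeasibility can be found in $\tilde O((n+m)^\omega L)$ bit operations.*

*Proof.* Let $\hat x=(x,z^+,z^-)$, and let $(u,v)$ be the two blocks of $ME\hat x+q$. Then $\hat M\hat x+\hat q=(u,v,-v)$, which is nonnegative exactly when $u\ge0$ and $v=0$. So $E$ maps the feasible points and solutions of the LCP with data $(\hat M,\hat q)$ onto those of (2).

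For (a), apply Corollary 5.6 to this LCP from $(\mathbf 1,\mathbf 1)$, with tolerance $\epsilon/(n+2m)$. Write the computed slack vector as $(y,s^+,s^-)>0$ and its residual as $(r,r^+,r^-)$. Then $x^Ty\le\epsilon$, $y-u=r$, and $-r^+<v<r^-$. The residual of (2) is therefore no larger in norm than that of the LCP.

For (b), the rows and columns of $[\hat M\ \ \hat q]$ are signed copies of those of $[M\ \ q]$. Each of its minors is thus zero or, up to sign, a minor of $[M\ \ q]$. Apply Theorem 6.2 with $2L$ in place of $L$. If it returns a certificate $\hat w$, put $w=E\hat w$. The first block of $w$ is nonnegative, the first block of $M^Tw$ is nonpositive, the second block of $M^Tw$ is zero, and $q^Tw<0$. These conditions exclude any feasible point of (2). ∎

Finally, consider an LP or convex QP with $N$ variables and constraints in total and with $\beta$-bit integer coefficients. Its optimality conditions form a problem (2) of order $O(N)$; see [19, Section 1]. By Theorem 7.1(b) and Hadamard's inequality, $\tilde O(N^{\omega+1}\beta)$ bit operations suffice to find an exact primal-dual solution or to certify that none exists.
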